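\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\textsc{MyeRev}}
\newcommand{\asp}{\textsc{ASP}}
\newcommand{\esp}{\textsc{ESP}}
\newcommand{\spm}{\textsc{SPM}}
\newcommand{\tX}{\widetilde X}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rk}{rank}

\begin{document}
\title{Second Price Auctions with Many Personalized Reserves:\\ The Sharp Rate of Convergence to the Optimal Single Item Revenue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many personalized reserve prices does a second price auction need in order to earn almost all of the optimal revenue (\OPT)? With one eager reserve per buyer it cannot guarantee more than a $0.778$ fraction \citep{MS19}. We give each buyer $t$ reserves, where clearing a higher reserve earns a higher priority, and we determine the worst-case loss to first order as $t\to\infty$. For a single item and any number of buyers with independent values of finite mean, the worst-case fraction of \OPT\ that is lost is $(\pi^2/24+o(1))/t^2$. The guarantee needs neither regularity nor bounded values, and it is achieved without ever comparing two bids. The matching impossibility holds already for i.i.d.\ irregular buyers, and it extends to every sealed-bid mechanism with $t+1$ possible bids per buyer. If i.i.d.\ buyers must all face the same $t$ reserves, the constant doubles to $\pi^2/12$. So, to first order in the worst case, discrimination halves the loss and comparing bids does not reduce it. Under any matroid constraint, $t$ reserves per buyer lose at most an $18/t^2$ fraction for independent values.
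\end{abstract}

\section{Introduction}
The optimal auction of \citet{M81} ranks bids by their ironed virtual values, so it needs an entire function for each buyer. The theory of simple auctions asks how much revenue remains when this function is replaced by a few numbers. For one number per buyer, a reserve price, much is known:
\begin{itemize}
\item for a single item and i.i.d.\ buyers, the second price auction with an anonymous reserve (\asp) guarantees exactly $\frac12$ of \OPT\ \citep{H13,MS19};
\item sequential posted prices (\spm) guarantee exactly the Hill--Kertz constant $0.745\ldots$ for i.i.d.\ buyers \citep{HK82,CFHOV17}, and this was recently extended to all independent buyers \citep{PT26,S26};
\item the second price auction with eager personalized reserves (\esp) earns at least as much as \spm\ \citep{CHMS10}, but it cannot guarantee more than $0.778$, even for i.i.d.\ buyers \citep{MS19};
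\item under a matroid constraint, \spm\ guarantees $1-\frac1e$ \citep{Y11}, with improvements for uniform and partition matroids by \citet{BGPPS21}.
\end{itemize}
From the first three items, \citeauthor{MS19} draw the lesson that discriminating between buyers matters more than considering them simultaneously. Their hard instance has only two positive values, and a second reserve per buyer would solve it exactly. This raises two questions. How fast does the gap to \OPT\ close as reserves are added? And along the way, what are discrimination and simultaneity each worth?

We study these questions for the following auction, which we call a $t$-\esp. Each buyer has $t$ reserves in $[0,\infty]$, and each reserve carries a real number, its \emph{priority}. A buyer whose bid is below all his reserves is eliminated. Every other buyer receives the largest priority among the reserves that he clears. The item goes to the highest bidder among the survivors of highest priority, with remaining ties broken by index. The winner pays the infimum of his winning bids, so the auction is truthful. Under a matroid constraint, the survivors are scanned in the same order and served greedily.

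Two subclasses isolate the two features. In a $t$-\spm, no two buyers share a priority, so bids are never compared. In a $t$-\asp, all buyers have the same $t$ reserves (the priorities are unrestricted). For $t=1$, equal priorities give \esp, distinct priorities give \spm, and equal priorities and reserves give \asp.

Throughout, values are independent and nonnegative and have finite means. The revenue of a class of auctions is the supremum over its members. Its \emph{approximation factor} is the infimum of this revenue divided by \OPT, over all numbers of buyers and all distributions under consideration.

\paragraph{Our result.} For a single item, the approximation factor of $t$-\esp\ is
\[
1-\frac{\pi^2/24+o(1)}{t^2}\qquad\text{as }t\to\infty
\]
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). The formula is the same for $t$-\spm, and the same when the buyers are restricted to be i.i.d. Thus $(1+o(1))\,\pi/\sqrt{24\eps}$ reserves per buyer are necessary and sufficient to guarantee a $1-\eps$ fraction of \OPT. This number depends neither on the number of buyers nor on the range or shape of their distributions. Concretely, two reserves guarantee $0.8$, which is already past the $0.778$ barrier, and twelve guarantee $0.99$. For every matroid and every $t$, the factor is at least $1-18/t^2$ (Theorem~\ref{thm:matroid}).

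\paragraph{Corollary.} In a $t$-\spm\ a buyer only has to say how many of his reserves he clears. Our upper bound applies to every mechanism in which each buyer simultaneously picks one of $t+1$ actions. So the best guarantee of any single item auction with $k$-bit sealed bids is $1-(\pi^2/24+o(1))4^{-k}$.

\paragraph{Discrimination vs simultaneity.} For a single item and i.i.d.\ buyers, the approximation factor of $t$-\asp\ is
\[
1-\frac{\pi^2/12+o(1)}{t^2},
\]
whether or not bids may be compared (Theorems~\ref{thm:upperanon} and~\ref{thm:loweranon}). Personalization therefore halves the worst-case loss. Equivalently, it saves a factor $\sqrt2$ in the number of reserves.

Simultaneity saves nothing to first order, because a single item $t$-\spm\ can be run sequentially with at most $t$ offers per buyer. Go through the attainable priorities in decreasing order, and stop at the first acceptance. At each one, offer its owner the item at his expected payment conditional on winning with that priority. Each buyer then faces the same menu of winning probabilities and expected payments as in the auction, so the auction's revenue is earned in a Bayes--Nash equilibrium.

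Our sharp constants are asymptotic in $t$. We do not determine the exact factor for any fixed $t$, and we do not know whether $\pi^2/24$ is also the right constant for matroids.

\paragraph{Earlier work and techniques.} What we call a $t$-\spm\ is essentially a priority game of \citet{BNS07}; see also \citet{K12}. For a fixed number of buyers with bounded values (regular, in the case of revenue), \citeauthor{BNS07} prove an additive loss of $O(1/t^2)$, which is tight for uniform values. They also discovered that interleaving the thresholds of identical buyers helps. Our guarantee is multiplicative, is uniform over all numbers of buyers and all distributions, and has the sharp constant. The closest multiplicative guarantee that we know is for the $t$-level auctions of \citet{MR15}, which earn a $1-\eps$ fraction with $t=O(1/\eps+\log_{1+\eps}H)$ when values lie in $[1,H]$. The auction in Theorem~\ref{thm:lower} is a $t$-level auction with a suitable tie-breaking order, so we improve this to the optimal $\Theta(1/\sqrt\eps)$, with no dependence on $H$. \citet{JL26} study short price lists in a different model, with budgets, where the loss has order $1/t$.

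Two tools come from quantization theory \citep{GN98}: the cube-root law of \citet{PD51} in the upper bound, and randomly shifted grids (dithering) in the lower bound. Ranking values by the distribution of the maximum is common in work on prophet inequalities, for example \citet{PT26}. Quantization alone cannot limit a $t$-\esp, since that auction sees exact bids and is optimal for i.i.d.\ regular buyers. Like \citeauthor{MS19}, we use atoms with gaps between them. We use about $t^{5/4}$ atoms. This is too many for the reserves to separate, but few enough that an auction which relies on bids runs into costly ties.

\paragraph{Notation.} There are $n$ buyers. Let $V_i(q)$ be the largest price that buyer $i$ accepts with probability at least $q$. We write his value as $v_i=V_i(q_i)$, where the \emph{quantiles} $q_i$ are independent and uniform on $(0,1]$. Let $\bar R_i$ be the least concave nondecreasing function above $qV_i(q)$, and let $x_i$ be its left derivative. We call $X_i=x_i(q_i)\ge0$ the \emph{virtual value}; it is the positive part of the ironed virtual value. The \emph{virtual surplus} of an allocation rule is the expected sum of the winners' virtual values.

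We use Myerson's theorem in the following form (see \citealp{MoS10} and \citealp{H13} for general distributions). In any Bayes--Nash equilibrium with nonnegative interim utilities, revenue is at most the virtual surplus. Moreover, \OPT\ is the expected maximum of $\sum_{i\in W}X_i$ over feasible sets $W$.

\section{Upper bound on the $t$-ESP approximation factor}
In this section there is a single item, and constants in $O(\cdot)$ depend only on the parameter $B$ below.

\begin{example}\label{eg:main}
Fix $B>1$. Let $\Lambda(x)=\ln(1+x^{-2})$, $s_0=\Lambda(B)$ and $S=\Lambda(1/B)$, and define the nonincreasing function
\[
\phi(s)=\begin{cases}
2B, & 0<s\le s_0;\\
\Lambda^{-1}(s)=(e^s-1)^{-1/2}, & s_0<s\le S;\\
0, & s>S.
\end{cases}
\]
For positive integers $b$ and $h$, let $m=bh$ and $\delta=(S-s_0)/m$. For $0\le k\le m$, let $s_k=s_0+k\delta$ and $a_k=\frac1{s_k}\int_0^{s_k}\phi$, so that $a_0>a_1>\dots>a_m>0$. There are $n\ge\max\{2,2S\}$ i.i.d.\ buyers, with
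\[
v=\begin{cases}
a_0, &\text{w.p. } s_0/n;\\
a_k, &\text{w.p. } \delta/n,\text{ for each }1\le k\le m;\\
0, &\text{w.p. } 1-S/n.
\end{cases}
\]
\end{example}

We compare the virtual values with the variables $\tX_i=\phi(nq_i)$. Let $\Lambda_B(\tau)=n\Pr[\tX_i>\tau]$. This equals $S$ below $1/B$, $\Lambda(\tau)$ on $[1/B,B]$, $s_0$ on $[B,2B)$, and $0$ from $2B$ on. We will use two formulas for expected maxima.

First, let $Y_1,\dots,Y_n\ge0$ be independent, each with mean $\mu/n$, where $\mu=\int_0^S\phi$. Put $Q_i(\tau)=\Pr[Y_i>\tau]$ and $Q=\sum_iQ_i$. By Markov's inequality,
\[
\Big|\prod_i(1-Q_i(\tau))-e^{-Q(\tau)}\Big|\le\min\Big\{1,\sum_iQ_i(\tau)^2\Big\}\le\min\Big\{1,\frac{\mu^2}{n\tau^2}\Big\}.
\]
Integrating over $\tau$ gives
\begin{equation}\label{eq:poisson}
\E\max_iY_i=\int_0^\infty\big(1-e^{-Q(\tau)}\big)\,d\tau+O(n^{-1/2}).
\end{equation}

Second, partition $(0,n]$ into intervals $I$, let $\bar\phi$ be the average of $\phi$ on each interval, and let $Y_i=\bar\phi(nq_i)$. Both $\phi$ and $\bar\phi$ are nonincreasing, and $\min_inq_i$ has density $\omega(s)=(1-s/n)^{n-1}$. Hence
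\begin{equation}\label{eq:common}
\E\max_i\tX_i-\E\max_iY_i=\int_0^n(\phi-\bar\phi)\,\omega
=\sum_I\frac1{|I|}\iint_{s<s'\text{ in }I}\big(\phi(s)-\phi(s')\big)\big(\omega(s)-\omega(s')\big)\,ds\,ds'.
\end{equation}

\begin{lemma}\label{lem:opt}
In Example~\ref{eg:main} we have $X_i=\E[\tX_i\mid v_i]$, and
\[
\E\max_i\tX_i-O(m^{-2})\le\OPT\le\frac\pi2+\frac1B+O(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
The price $a_k$ sells with probability $s_k/n$ and earns $\frac1n\int_0^{s_k}\phi$. These points lie on a concave increasing curve through the origin. So $\bar R_i$ interpolates them linearly and is constant after $S/n$, which proves the first claim.

Now apply \eqref{eq:common} to the partition at $s_0,\dots,s_m$. The first and last intervals contribute nothing. Each of the other $m$ intervals contributes $O(\delta^3)$, because $\phi$ and $\omega$ are $O(1)$-Lipschitz on $(s_0,S]$. Thus $0\le\E\max_i\tX_i-\OPT\le O(m^{-2})$. Finally, apply \eqref{eq:poisson} to the $\tX_i$ and note that
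\[
\int_0^\infty\big(1-e^{-\Lambda_B(\tau)}\big)\,d\tau\le\int_0^B\frac{d\tau}{1+\tau^2}+\frac B{1+B^2}\le\frac\pi2+\frac1B.\qedhere
\]
\end{proof}

The next lemma bounds what a seller can learn from short messages. Let
\[
I_B=\int_{1/B}^B\frac{4^{1/3}}{1+x^2}\,dx,\qquad\text{so that}\qquad\lim_{B\to\infty}I_B^3=\frac{\pi^3}2 .
\]

\begin{lemma}\label{lem:info}
For every $\eps\in(0,I_B)$ there is a $K=K(B,\eps)$ with the following property. Suppose each buyer $i$ in Example~\ref{eg:main} sends one of $L$ messages, as a function of $v_i$ and private randomness. Let $Y_i$ be the expectation of $X_i$ given his message. Then
\[
\OPT-\E\max_iY_i\ge\frac{(I_B-\eps)^3}{24(L+K)^2}-O(m^{-2}+n^{-1/2}).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:opt}, $Y_i$ is also the expectation of $\tX_i$ given the message, and it suffices to prove the bound with $\E\max_i\tX_i$ in place of \OPT.

Let $g(x)=\int_0^xe^{-\Lambda_B}$. This function is convex, with right derivative $g'=e^{-\Lambda_B}$. Put $d(x,y)=g(x)-g(y)-g'(y)(x-y)\ge0$. By \eqref{eq:poisson}, up to an error $O(n^{-1/2})$ the difference $\E\max_i\tX_i-\E\max_iY_i$ equals
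\[
\int_0^\infty\big(e^{-Q}-e^{-\Lambda_B}\big)\ge\int_0^\infty e^{-\Lambda_B}(\Lambda_B-Q)=\sum_i\E\big[g(\tX_i)-g(Y_i)\big]=\sum_i\E\,d(\tX_i,Y_i).
\]
The last step uses $\E[\tX_i\mid Y_i]=Y_i$.

On $[1/B,B]$ the variable $\tX_i$ has density $\lambda(x)/n$, where $\lambda(x)=\frac2{x(1+x^2)}$, and $g''(x)=\frac{2x}{(1+x^2)^2}$. Hence $\int_{1/B}^B(\lambda g'')^{1/3}=I_B$. Divide $[1/B,B]$ into $K$ intervals $J_j$, fine enough that the numbers $\alpha_j=(\min_{J_j}\lambda\cdot\min_{J_j}g'')^{1/3}|J_j|$ sum to at least $I_B-\eps$.

Fix $i$, and let $\ell_j$ be the number of possible values of $Y_i$ in the interior of $J_j$. If $x\in J_j$ and $\hat y$ is the point of $J_j$ nearest to $y$, then convexity gives $d(x,y)\ge\frac12(x-\hat y)^2\min_{J_j}g''$. The possible points $\hat y$ cut $J_j$ into $\ell_j+1$ gaps. On a gap of length $\Delta$, the squared distance to the nearer end integrates to $\Delta^3/12$. The cubes of the gap lengths sum to at least $|J_j|^3/(\ell_j+1)^2$. Therefore
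\[
n\,\E\,d(\tX_i,Y_i)\ge\sum_j\frac{\alpha_j^3}{24(\ell_j+1)^2}\ge\frac{(\sum_j\alpha_j)^3}{24(L+K)^2},
\]
by H\"older's inequality and $\sum_j(\ell_j+1)\le L+K$. Summing over $i$ proves the lemma.
\end{proof}

A $t$-\esp\ sees more than a short message. We now show that using this extra information costs it revenue.

\begin{lemma}\label{lem:bids}
Suppose a $t$-\esp\ earns $\OPT-D$ in Example~\ref{eg:main}. Then each buyer's range of values can be divided into at most $t+b+2$ intervals such that, with $Y_i$ the expectation of $X_i$ given the interval containing $v_i$,
\[
\OPT-\E\max_iY_i\le\big(1+O(h/b)\big)D+O(1/n).
\]
For a $t$-\asp, the intervals are the same for all buyers.
\end{lemma}

\begin{proof}
Let $U\le\OPT$ be the auction's virtual surplus, and let $\phi_k$ be the virtual value at $a_k$. Say that a losing buyer \emph{ties} if he has the same priority and the same bid as the winner, and this bid is one of $a_1,\dots,a_m$.

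\emph{Ties are costly.} For $k\ge1$ we have $a_ks_k-a_{k-1}s_{k-1}=\delta\phi_k$. Also, $a_k$ is an average of $\phi_0,\dots,\phi_k$ with weight $s_0/s_k$ on $\phi_0=2B\ge\phi_k+B$. With $c=Bs_0/S$, these two facts give
\begin{equation}\label{eq:rent}
s_{k-1}(a_{k-1}-a_k)=\delta(a_k-\phi_k)\ge c\delta .
\end{equation}
Fix the bids of all buyers other than $i$. If the lowest value with which $i$ wins is $a_j$, his expected payment is at most $a_js_j/n$, which is his contribution to the virtual surplus. If he always wins or never wins, he pays nothing.

There is at most one $k$ for which $i$ would tie by bidding $a_k$. If there is one, then every bid above $a_k$ wins, so he pays $a_k$ when he wins. His expected payment is then $a_ks_{k-1}/n$, while his contribution to the virtual surplus is $a_{k-1}s_{k-1}/n$. By \eqref{eq:rent}, the difference is at least $c$ times the probability $\delta/n$ that he ties. Averaging over the other bids and summing over $i$ gives
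\begin{equation}\label{eq:ties}
D\ge(\OPT-U)+c\Pr[\text{some buyer ties}].
\end{equation}

\emph{Forgetting the bids.} Split $a_1,\dots,a_m$ into $b$ \emph{middle groups} of $h$ consecutive values, and let $\{a_0\}$ and $\{0\}$ be two more groups. A buyer's message is his group together with the number of reserves he clears. This divides his values into at most $t+b+2$ intervals, which are common to all buyers if the reserves are.

The \emph{class} of a surviving bid is the pair (priority, group). Order the classes lexicographically, with groups of higher values ranked higher. The winner lies in the highest occupied class. Consider the rule that instead picks the buyer of lowest index in that class. It depends only on the messages, so its virtual surplus is at most $\E\max_iY_i$.

Call a class \emph{live} if its group is a middle group and no buyer gets a strictly higher priority by bidding $0$. Priorities are monotone in the bid, so the highest occupied class is live whenever its group is a middle group. Hence the two rules pick different virtual values only if some live class contains two buyers. Let $P$ be the probability of this event. Virtual values within a group differ by $O(h\delta)=O(1/b)$, so
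\begin{equation}\label{eq:forget}
U-\E\max_iY_i\le O(P/b).
\end{equation}

\emph{Shared classes force ties.} For a live class $\gamma$, let $n_{\gamma k}$ be the number of buyers for whom the bid $a_k$ lies in $\gamma$. For each $\gamma$, at most $h$ of these numbers are nonzero, and $\sum_{\gamma,k}n_{\gamma k}\le nm$. The union bound and the Cauchy--Schwarz inequality give
\[
P\le\frac{\delta^2}{2n^2}\sum_\gamma\Big(\sum_kn_{\gamma k}\Big)^2\le\frac{h\delta^2}{2n^2}\sum_{\gamma,k}n_{\gamma k}^2\le h\sum_{\gamma,k}\binom{n_{\gamma k}}2\frac{\delta^2}{n^2}+\frac{S^2}{2n}.
\]
If two buyers bid the same $a_k$ in the same live class and everyone else bids $0$, then one of the two wins and the other ties. These events are disjoint, and each has probability $(\delta/n)^2(1-S/n)^{n-2}\ge4^{-S}(\delta/n)^2$. So $P\le4^Sh\Pr[\text{some buyer ties}]+O(1/n)$, which is $O(hD+1/n)$ by \eqref{eq:ties}. Substituting this in \eqref{eq:forget} and adding $\OPT-U\le D$ proves the lemma.
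\end{proof}

\begin{theorem}\label{thm:upper}
As $t\to\infty$, there are single item instances with i.i.d.\ buyers on which every $t$-\esp\ earns at most
\[
\Big(1-\frac{\pi^2/24-o(1)}{t^2}\Big)\OPT.
\]
The same bound holds for every mechanism in which each buyer simultaneously chooses one of $t+1$ actions, in every Bayes--Nash equilibrium with nonnegative interim utilities.
\end{theorem}

\begin{proof}
Fix $B$ and $\eps$, and take Example~\ref{eg:main} with $b=\lceil t^{3/4}\rceil$, $h=\lceil t^{1/2}\rceil$ and $n=t^5$. Then $b=o(t)$, $h/b=o(1)$ and $m^{-2}+n^{-1/2}=o(t^{-2})$. By Lemma~\ref{lem:bids}, and Lemma~\ref{lem:info} with $L=t+b+2$, every $t$-\esp\ loses
\[
D\ge\frac{(I_B-\eps)^3-o(1)}{24t^2}.
\]
For a mechanism with $t+1$ actions, take the actions as the messages. Its revenue is at most its virtual surplus, which is at most $\E\max_iY_i$. So Lemma~\ref{lem:info} gives the same bound on its loss.

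By Lemma~\ref{lem:opt}, $\OPT\le\pi/2+1/B+o(1)$. Since $(I_B-\eps)^3/(\pi/2+1/B)\to\pi^2$ as $\eps\to0$ and $B\to\infty$, the theorem follows.
\end{proof}

\subsection{Upper bound on the $t$-ASP approximation factor}

\begin{theorem}\label{thm:upperanon}
As $t\to\infty$, there are single item instances with i.i.d.\ buyers on which every $t$-\asp\ earns at most $\big(1-(\pi^2/12-o(1))/t^2\big)\OPT$.
\end{theorem}

\begin{proof}
For a $t$-\asp, the messages in Lemma~\ref{lem:bids} come from a common partition into $L$ intervals. We show that for such messages Lemma~\ref{lem:info} holds with $12$ in place of $24$. The proof of Theorem~\ref{thm:upper} then applies unchanged.

The substitution $s=\Lambda(x)$ gives $\int_{s_0}^S(|\phi'(s)|e^{-s})^{1/3}ds=I_B$. Divide $(s_0,S]$ into $K$ intervals $J_j$ such that the numbers $\alpha_j=(\inf_{J_j}|\phi'|\cdot\inf_{J_j}e^{-s})^{1/3}|J_j|$ sum to at least $I_B-\eps$.

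View the common partition as a partition of $(0,n]$, and refine it by the endpoints of the $J_j$. By Jensen's inequality, this can only increase $\E\max_iY_i$. Now $\phi=\bar\phi$ outside $(s_0,S]$, so replacing $\omega(s)$ by $e^{-s}$ changes \eqref{eq:common} by $O(1/n)$. After this replacement, an interval $I\subseteq J_j$ contributes at least
\[
\frac{\alpha_j^3}{|J_j|^3}\cdot\frac1{|I|}\iint_{s<s'\text{ in }I}(s'-s)^2\,ds\,ds'=\frac1{12}\Big(\frac{\alpha_j|I|}{|J_j|}\Big)^3 .
\]
There are at most $L+K$ such intervals. By convexity, their contributions sum to at least $(\sum_j\alpha_j)^3/(12(L+K)^2)$. Lemma~\ref{lem:opt} converts this to the claimed bound on $\OPT-\E\max_iY_i$.
\end{proof}

\section{Lower bound on the $t$-ESP approximation factor}
All the auctions that we construct are $t$-\spm s. It suffices to construct them for distributions with finite support. To see this, round all values down to multiples of $2^{-k}$ and cap them at $k$. Our auctions for the rounded values use only reserves on this grid or at $\infty$, and never compare bids. So they earn the same revenue on the original values. As $k\to\infty$, the concave functions $\bar R_i$ of the rounded values increase to the original ones, so their derivatives converge almost everywhere. By Fatou's lemma, the lower limit of the optimal revenues is at least \OPT.

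From now on the supports are finite. Then $\bar R_i$ is piecewise linear, and we call the endpoints of its maximal linear pieces \emph{breakpoints}. A \emph{cutoff rule} gives each buyer at most $t$ cutoffs in $[0,1]$, each with a priority. Buyer $i$ receives the largest priority among his cutoffs that are at least $q_i$, and he is eliminated if there is none. The survivors are served greedily by priority, with ties broken by index.

\begin{lemma}\label{lem:round}
Under any matroid constraint and for any cutoff rule, some $t$-\spm\ has revenue at least the rule's virtual surplus. If the buyers are i.i.d.\ and the cutoffs are common breakpoints, its reserves can be taken to be common.
\end{lemma}

\begin{proof}
Cap the cutoffs of buyer $i$ at the smallest maximizer of $\bar R_i$. This only eliminates buyers with $X_i=0$, and every other winner still wins.

Next, independently for each buyer and each linear piece $(\alpha,\beta]$, draw a uniform point $\xi$ of the piece. Move each cutoff in the piece to $\beta$ if it is at least $\xi$, and to $\alpha$ otherwise. A buyer whose quantile lies in the piece is now treated as if it were $\xi$. Since $x_i$ is constant on the piece, the joint law of the virtual values and priorities is unchanged. Fix draws for which the virtual surplus is at least its average.

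Every nonzero cutoff $c$ now equals $\Pr[v_i\ge r]$ for a value $r$ in the support with $rc=\bar R_i(c)$. Use $r$ as the reserve, and use $\infty$ for zero or unused cutoffs. Perturb the priorities so that they encode the tie-breaking. Given the other bids, buyer $i$ either never wins, or wins exactly when he clears one such reserve $r$. His expected payment is then $rc=\int_0^cx_i$, which is his contribution to the virtual surplus.
\end{proof}

By averaging, we may also use random cutoff rules. In the rest of this section there is a single item.

Order the buyers lexicographically by their \emph{scores} $(X_i,-q_i)$. The scores have no atoms. The \emph{rank} $z_i$ of buyer $i$ is the probability that an independent copy of all $n$ buyers contains a score higher than his. It is a nondecreasing function of $q_i$, and $\min_iz_i$ is uniform on $[0,1]$. Therefore
\begin{equation}\label{eq:product}
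\prod_i\Pr[z_i>z]=1-z\qquad(0\le z\le1).
\end{equation}
Say that a rule \emph{fails at $a$} if some buyer has rank below $a$, but no such buyer wins.

\begin{lemma}\label{lem:rank}
If a random cutoff rule fails at $a$ with probability at most $\eps a$ for every $a\in(0,1)$, then some $t$-\spm\ earns at least $(1-\eps)\OPT$.
\end{lemma}

\begin{proof}
The rule picks a buyer of rank below $a$ with probability at least $(1-\eps)a$. By taking limits, this also holds for $a=1$. Fix $\tau\ge0$ and let $a=\Pr[\max_iX_i>\tau]$. A buyer with $X_i\le\tau$ has rank at least $a$. So the winner's virtual value exceeds $\tau$ with probability at least $(1-\eps)a$. Integrate over $\tau$ and apply Lemma~\ref{lem:round}.
\end{proof}

We will space the cutoffs evenly on the following scale. Fix a real $N>0$, write $z=\sin^2\theta$ with $\theta\in[0,\pi/2]$, and let
\[
u=\frac{2N}\pi\,\theta-\ln\cos\theta\ \in[0,\infty].
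\]
The first term equalizes the relative loss across ranks, and the second refines the grid near $z=1$. We regard $\theta$ and $z$ as functions of $u$, and we put $H(u)=-\ln(1-z(u))$.

\begin{lemma}\label{lem:scale}
For every $u_0\in(0,\infty)$,
\[
\iint_{\substack{0\le u\le u_0\le u'\\ u'-u\le1}}e^{-H(u)}H'(u)H'(u')\,\frac{(1-(u'-u))^2}2\,du\,du'\le\frac{\pi^2}{24N^2}\,z(u_0).
\]
\end{lemma}

\begin{proof}
Let $G=\frac\pi N\tan\theta$. From $H=-2\ln\cos\theta$ we get $du/dH=1/G+1/2$. So $H'=G/(1+G/2)$, which is increasing in $u$. For $u\le u'\le u+1$, the inequality $y/(1+y)\le\ln(1+y)$ gives
\[
\frac{\cos\theta(u)}{\cos\theta(u')}=e^{(H(u')-H(u))/2}\le e^{H'(u')/2}\le1+\frac{G(u')}2 .
\]
Consequently
\[
e^{-H(u)}H'(u)H'(u')\le\cos^2\theta(u)\cdot G(u)\cdot\frac{G(u')}{1+G(u')/2}\le\frac{\pi^2}{N^2}\sin\theta(u)\sin\theta(u').
\]
Since $u$ is convex and increasing in $\theta$, the function $\sin\theta(u)$ is concave and increasing. It lies below its tangent at $u_0$, which has the form $\sqrt{z(u_0)}\,(\beta+u-u_0)/\beta$ for some $\beta>0$. Put $u=u_0-x$ and $u'=u_0+y$. The integral in the statement is then at most $\frac{\pi^2z(u_0)}{N^2\beta^2}$ times
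\begin{multline*}
\int_0^{\min\{\beta,1\}}\!\!\int_0^{1-x}(\beta-x)(\beta+y)\frac{(1-x-y)^2}2\,dy\,dx\\
=\frac1{24}\int_0^{\min\{\beta,1\}}(\beta-x)\big[4\beta(1-x)^3+(1-x)^4\big]\,dx .
\end{multline*}
The last integrand is at most the derivative of $-\beta(\beta-x)(1-x)^4$. So the right side is at most $\beta^2/24$.
\end{proof}

\begin{theorem}\label{thm:lower}
For a single item, any number of independent buyers, every $t\ge1$ and every real $N>0$, the approximation factor of $t$-\spm, and hence of $t$-\esp, is at least
\[
1-\frac{\pi^2}{24N^2}-e^{-2(t-1-N)}.
\]
In particular it is at least $1-\frac{\pi^2}{24t^2}-O\big(\frac{\log t}{t^3}\big)$ as $t\to\infty$, and it exceeds $0.99$ for $t=12$.
\end{theorem}

\begin{proof}
Let $u_i$ be the rank of buyer $i$ on the scale $u$. Draw independent uniform offsets $o_i\in[0,1)$, and round $u_i$ up to the next point $\hat u_i$ of $o_i+\mathbb Z$. Eliminate buyer $i$ if $\hat u_i\ge t$ or $u_i=\infty$, and serve the survivor with the smallest $\hat u_i$. This is a random cutoff rule, with cutoffs corresponding to $o_i,o_i+1,\dots,o_i+t-1$. Given all the quantiles, the errors $\hat u_i-u_i$ of the buyers with finite $u_i$ are independent and uniform on $[0,1)$.

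Fix $a=z(u_0)\in(0,1)$ and suppose the rule fails at $a$. The buyer $i$ of smallest rank has $u_i<u_0$, and one of two things happens.

The first possibility is that $i$ is eliminated, so that $t-1<u_i<u_0$. This has probability at most $(a-z(t-1))^+\le a(1-z(t-1))$. Since $u\le N-\frac12\ln(1-z(u))$ for all $u$, this is at most $a\,e^{-2(t-1-N)}$.

The second possibility is that some buyer $j$ has $u_j\ge u_0$ and $\hat u_j\le\hat u_i$. Let $S_k(u)=\Pr[u_k>u]$. By \eqref{eq:product}, the nondecreasing functions $-\ln S_k$ sum to $H$. So they are locally Lipschitz, and their derivatives $h_k\ge0$ sum to $H'$. For $i\ne j$ and $u<u'$, the event that $i$ has the smallest rank, with $u_i=u$ and $u_j=u'$, has density
\[
h_i(u)\,h_j(u')\,S_j(u')\prod_{k\ne j}S_k(u)\le h_i(u)\,h_j(u')\,e^{-H(u)}.
\]
Given these ranks, $\hat u_j\le\hat u_i$ has probability $(1-(u'-u))^2/2$ if $u'-u\le1$, and zero otherwise. Sum over $i$ and $j$ and integrate. By Lemma~\ref{lem:scale}, the second possibility has probability at most $a\,\pi^2/(24N^2)$.

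Lemma~\ref{lem:rank} now gives the bound. For the last two claims, take $N=t-1-\frac32\ln t$ and $N=8$ respectively.
\end{proof}

For two reserves, a direct choice of cutoffs does better.

\begin{proposition}\label{prop:two}
For a single item and any number of independent buyers, the approximation factor of $2$-\spm\ is at least $0.8$.
\end{proposition}

\begin{proof}
Put ranks in $[0,0.36]$ in a top tier and ranks in $(0.36,0.8]$ in a second tier, and eliminate the rest. Within a tier, prefer smaller tickets, where the tickets are independent and uniform on $[0,1]$. We check the condition of Lemma~\ref{lem:rank} with $\eps=0.2$. For $a>0.8$ the failure probability is $a-0.8\le0.2a$.

Now let $a$ lie in the tier with endpoints $l<r$. Failure requires that the best buyer has rank in $[l,a)$, and that some buyer of rank in $[a,r]$ has a smaller ticket. Condition on the identity and rank of the best buyer, and on his ticket $s$. Each other buyer $j$ independently has rank in $[a,r]$ with some probability $p_j\le1-\Pr[z_j>r]/\Pr[z_j>a]$. By \eqref{eq:product},
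\[
\prod_j(1-sp_j)\ge\prod_j(1-p_j)^s\ge\Big(\frac{1-r}{1-a}\Big)^s .
\]
Averaging over $s$ with Jensen's inequality, the failure probability is at most $(a-l)\big(1-\sqrt{(1-r)/(1-a)}\big)$. This is at most $0.2a$ for $a\le0.36$, at most $0.4a\cdot0.45$ for $0.36<a\le0.6$, and at most $0.55a\cdot0.3$ for $0.6<a\le0.8$.
\end{proof}

\subsection{Lower bound on the $t$-ASP approximation factor}
Anonymous reserves force all buyers to share one offset, which doubles the loss. They also require us to move the cutoffs to breakpoints in the same way for all buyers.

\begin{theorem}\label{thm:loweranon}
For a single item and any number of i.i.d.\ buyers, the approximation factor of $t$-\asp\ is at least $1-(\pi^2/12+o(1))/t^2$ as $t\to\infty$. This is achieved without comparing bids.
\end{theorem}

\begin{proof}
Let $A(q)=1-(1-q)^n$, and write $z_q=A(q)$. Take common cutoffs that include $0$ and $1$, with higher priority for smaller cutoffs. The winner's quantile is uniform in the best occupied interval. So its distribution function is the piecewise linear interpolation $\bar A$ of $A$ at the cutoffs. Let $c(\tau)=\Pr[X_i>\tau]$, which is always a breakpoint. Then
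\[
\OPT=\int_0^\infty A(c(\tau))\,d\tau,\qquad\text{and the virtual surplus is }\int_0^\infty\bar A(c(\tau))\,d\tau .
\]

\emph{A coarse frame.} Let $\eta=t^{-1/2}$. Mark the quantiles $q$ with $\ln\frac{z_q}{1-z_q}=k\eta$ for an integer $k$ with $|k|\le\lceil3\ln t/\eta\rceil$. Take as cutoffs $0$, $1$, and the nearest breakpoint on each side of each mark (the mark itself, if it is a breakpoint). These $O(\sqrt t\log t)$ cutoffs divide $[0,1]$ into \emph{blocks}.

A block with no interior breakpoint causes no loss. Every other block has no interior mark. If such a block lies in $\{z_q\le t^{-3}\}$, then $A'$ and $\bar A'$ lie in $[n(1-t^{-3}),n]$ from $0$ to its right end. So $\bar A\ge(1-t^{-3})A$ on the block. The same inequality holds on a block in $\{z_q\ge1-t^{-3}\}$. On each remaining block, $z_q$, $1-z_q$ and $A'(q)$ each vary by a factor of at most $e^\eta$.

\emph{Filling a block.} Let $[z^-,z^+]$ be the range of $z_q$ on a remaining block. Suppose $l\le c\le r$, where $l$ and $r$ are consecutive cutoffs in the block. Since $|A''|\le(A')^2/(1-A)$, the error bound for linear interpolation gives
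\begin{equation}\label{eq:chord}
A(c)-\bar A(c)\le\frac{e^{2\eta}}{2(1-z^+)}\,(z_c-z_l)(z_r-z_c).
\end{equation}
Add $k=\lceil\frac{2N}\pi(\arcsin\sqrt{z^+}-\arcsin\sqrt{z^-})\rceil$ cutoffs to the block, evenly spaced in $z$ with a uniformly random offset. Their spacing is $\Delta=(z^+-z^-)/k\le\frac\pi N\sqrt{z^+(1-z^-)}$. For each fixed $c$ in the block, $\E[(z_c-z_l)(z_r-z_c)]\le\Delta^2/6$.

Now move these cutoffs to breakpoints as in Lemma~\ref{lem:round}. This time use one draw per linear piece for all buyers, uniform on the $z$ scale. This preserves the order of the cutoffs and the mean of each on the $z$ scale, and no cutoff crosses a breakpoint. The two cutoffs around a breakpoint $c$ lie in different pieces, so they move independently. Thus the expectation of $(z_c-z_l)(z_r-z_c)$ is unchanged. By \eqref{eq:chord}, every breakpoint $c$ of the block satisfies
\[
\E\big[A(c)-\bar A(c)\big]\le e^{4\eta}\frac{\pi^2}{12N^2}\,A(c).
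\]

In all we used at most $N+O(\sqrt t\log t)$ cutoffs, so we can take $N=t-o(t)$. Integrating over $\tau$ bounds the expected relative loss by $e^{4\eta}\pi^2/(12N^2)+t^{-3}$. Lemma~\ref{lem:round} turns the best outcome of the random choices into the required auction.
\end{proof}

\section{Lower bound for matroid constraints}
In a matroid, different buyers compete with different rivals, so we give each buyer a scale of his own. Supports are again finite. Let $W$ be the set chosen greedily in decreasing order of score, and let $w_i(q)=\Pr[i\in W\mid q_i=q]$. Then $w_i$ is nonincreasing and $\OPT=\sum_i\int_0^1x_iw_i$. Put
\[
\rho_i=\sqrt{w_i},\qquad y_i=\int_0^1\rho_i,\qquad E_\tau=\{j:X_j>\tau\},\qquad\beta_i(\tau)=\Pr[i\in\spn E_\tau].
\]
The next lemma combines a halving inequality from reliability theory \citep{BEM66} with a charging argument that is standard for matroid prophet inequalities \citep{KW12}.

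\begin{lemma}\label{lem:budget}
We have $\sum_i\int_0^1x_i\rho_i\le2\,\OPT$ and $\sum_iy_i\int_0^\infty\beta_i(\tau)\,d\tau\le2\,\OPT$.
\end{lemma}

\begin{proof}
Keep each buyer independently with probability $\frac12$, and let $W'$ be the greedy set among the buyers kept. We claim that $\Pr[i\in W'\mid q_i=q]\ge\rho_i(q)/2$.

Given $q_i=q$, the set $T$ of buyers with a higher score contains each $j\ne i$ independently, with some probability $p_j$. Write $T$ in distribution as $T_1\cup T_2$, where $T_1$ and $T_2$ are independent and contain each $j$ independently with probability $1-\sqrt{1-p_j}\ge p_j/2$. Then
\[
w_i(q)=\Pr[i\notin\spn T]\le\Pr[i\notin\spn T_1]^2 .
\]
The kept part of $T$ is stochastically smaller than $T_1$. So it fails to span $i$ with probability at least $\rho_i(q)$, which proves the claim.

Since $W'$ is feasible, its virtual surplus is at most \OPT. This gives the first inequality. The claim also gives $y_i\le2\Pr[i\in W']$, so $\sum_{i\in\spn E}y_i\le2\rk E$ for every fixed set $E$. Apply this to each realization of $E_\tau$, and use $\int_0^\infty\E[\rk E_\tau]\,d\tau=\OPT$. This gives the second inequality.
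\end{proof}

\begin{theorem}\label{thm:matroid}
For every matroid constraint, any number of independent buyers and every $t\ge1$, the approximation factor of $t$-\spm, and hence of $t$-\esp, is at least $1-18/t^2$.
\end{theorem}

\begin{proof}
We divide each buyer's quantiles into at most $t$ intervals, chosen below. Let $\bar x_i$ be the average of $x_i$ on each interval, and use it as the priority. This cutoff rule picks a feasible set of maximum $\bar x$-weight, and its choice depends only on the intervals. Its virtual surplus is therefore its expected $\bar x$-weight. This is at least the expected $\bar x$-weight of $W$, which is $\sum_i\int\bar x_iw_i$. By Lemma~\ref{lem:round}, it remains to bound $\sum_i\int(x_i-\bar x_i)w_i$.

Fix a buyer and drop the index. If $y=0$, he contributes nothing. Otherwise define
\[
\sigma(q)=\frac1y\int_0^q\rho+1-\rho(q),
\]
a nondecreasing function with values in $[0,2]$. For $1\le k\le t$, let $I_k$ be the interval on which $2(k-1)^2/t^2\le\sigma<2k^2/t^2$, with $\sigma=2$ included in $I_t$. Discard intervals of length zero.

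Let $c(\tau)=\Pr[X>\tau]$, so that $x(q)=\int_0^\infty\mathbf 1[q\le c(\tau)]\,d\tau$. By linearity, $\int(x-\bar x)w=\int_0^\infty\ell(c(\tau))\,d\tau$. Here $\ell(c)=0$ if $c$ is an endpoint of an interval. If $c$ is interior to $I_k$, whose endpoints are $l<r$, then
\[
\ell(c)=\frac1{r-l}\int_l^c\!\!\int_c^r\big(w(q)-w(q')\big)\,dq'\,dq\le\frac{\Delta}{r-l}\int_l^c\!\!\int_c^r\big(\rho(q)+\rho(q')\big)\,dq'\,dq,
\]
where $\Delta$ is the oscillation of $\rho$ on $(l,r)$. By the choice of $I_k$,
\[
\Delta+\frac1y\int_l^r\rho\le\frac{2(2k-1)}{t^2}.
\]
For $k=1$, using $\rho(q')\le\rho(q)$ gives $\ell(c)\le2\Delta\int_0^c\rho\le\frac4{t^2}\int_0^c\rho$. For $k\ge2$, the inequality of arithmetic and geometric means gives
\[
\ell(c)\le\Delta\int_l^r\rho\le\frac{y(2k-1)^2}{t^4}\le\frac{9y(k-1)^2}{t^4}\le\frac9{2t^2}\,y\,\sigma(c-).
\]

If $q<c(\tau)$, then every buyer with a higher score belongs to $E_\tau$. So $1-\rho(q)\le1-w(q)\le\beta(\tau)$. In all cases, therefore,
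\[
\ell(c(\tau))\le\frac9{2t^2}\Big(\int_0^{c(\tau)}\rho+y\,\beta(\tau)\Big).
\]
Integrate over $\tau$ and sum over the buyers. By Lemma~\ref{lem:budget}, the total is at most $\frac9{2t^2}\cdot4\,\OPT$.
\end{proof}

\end{document}
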